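# Real Preferences without Knowing the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial models explain rankings by the distances between voters and alternatives. Embedding theorems for these models usually fix the norm before placing the points, although the right norm is seldom known. We ask how many dimensions *one* placement needs to reproduce the strict rankings of $m$ alternatives by $n\ge2$ voters under *every* norm in a family, in the worst case over rankings. For all $p$-norms, the answer is exactly $n+1$ once $m$ is large, one more than for any single $p$. For all symmetric norms, no bound in terms of $n$ exists: the answer is $\Theta(\log m)$ for fixed $n$, and $\Theta(n\log m/\log(n\log m))$ for $(\log\log m)^9\le n\le m$. For all weightings of a $p$-norm with finite $p$, it is $\Theta(nm)$ for $n\le m$, and exactly $2^{m-1}-1$ if all rankings occur. Finally, for any $k$ norms on $\mathbb R^d$, one placement exists whenever $d\ge k(n-1)+1$, and this threshold is optimal when $m$ is unrestricted.

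## 1 Introduction

A spatial model of an election or a recommender system makes two commitments. It locates voters and alternatives in a real vector space, and it names the norm in which their distances are measured. The locations are fitted to observed rankings, whereas the norm is typically chosen by convention. Someone who keeps the locations but prefers another norm may therefore read different rankings from them. We study what it costs to rule this out.

**Motivation and Related Work.** Bogomolnaia and Laslier [3] showed that $\min\{n,m-1\}$ Euclidean dimensions suffice for any $n$ rankings of $m$ alternatives. Chen et al. [4] obtained the same bound for the Manhattan norm, and Zeitlin and Coupette [13] state it for every $p$-norm. The embedding that [13] uses in dimension $n$ contains a constant that diverges as $p\searrow1$, and the case $p=1$ relies on a different construction. Its authors ask for a unified construction. They also suggest studying profiles that embed under several norms, a topic that Escoffier et al. [6] treat in the plane with a separate embedding for each norm.

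We require the *same points* to work for all norms in a family. Two earlier observations are of this kind. Lassota, Vetta, and von Stengel [10, Theorem 7] give an embedding into $\mathbb R^m$ that does not depend on $p$. Zeitlin and Coupette note that their constant for one $p>1$ also works for larger exponents. We know of no earlier bound independent of $m$ that covers all $p$, and of no lower bound showing that several norms cost more than one. In optimization, solutions that are good for all $p$-norms or all symmetric norms at once are well studied [2, 9], and we use majorization as that literature does.

**Formal Setting and Intuition.** A *profile* consists of strict, complete rankings $\succ_1,\dots,\succ_n$ of a set $A$ of $m\ge2$ alternatives. We write $\mathrm{rk}_i\,a\in[m]$ for the rank that voter $i$ gives to $a$, with $1$ the best. An *embedding* assigns points $\mathbf v_i,\mathbf a\in\mathbb R^d$ to voters and alternatives. Logarithms are binary unless a base is given.

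**Definition 1 (Simultaneous embedding).** An embedding *serves* a family $\mathcal N$ of norms on $\mathbb R^d$ if
$$a\succ_i b\ \Longrightarrow\ \|\mathbf a-\mathbf v_i\|<\|\mathbf b-\mathbf v_i\|\qquad\text{for every }\|\cdot\|\in\mathcal N .$$
For a family defined in all dimensions, $d_{\mathcal N}(n,m)$ is the least $d$ such that every profile with $n$ voters and $m$ alternatives has an embedding into $\mathbb R^d$ serving $\mathcal N$.

For a single norm, this is the rank-preserving embedding of [13]. The number $d_{\mathcal N}(n,m)$ is nondecreasing in $n$ and $m$. For the families in Sections 2–4, we may always pad an embedding with zero coordinates.

**Example 1.** The running example of [13] has $a_1\succ_1a_2$, with $\mathbf v_1=(10,0)$, $\mathbf a_1=(-1,-4)$, and $\mathbf a_2=(-2,-1)$. The Euclidean distances are $\sqrt{137}<\sqrt{145}$, but the Manhattan distances are $15>13$. Changing the norm changes this voter's favorite.

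**Main Contributions and Techniques.** For $n\ge2$, we prove the following.

| Norms served at once | Worst-case dimension | Range |
|---|---|---|
| all $p$-norms (Theorem 1) | exactly $n+1$ | $m$ large in terms of $n$ |
| all symmetric norms (Theorem 2) | $\Theta(\log m)$ | $n$ fixed |
| | $\Theta\big(\frac{n\log m}{\log(n\log m)}\big)$ | $(\log\log m)^9\le n\le m$ |
| all weightings of a $p$-norm, $p<\infty$ (Theorem 3) | $\Theta(nm)$ | $n\le m$ |
| | exactly $2^{m-1}-1$ | $n\ge m!$ |
| the worst $k$ norms (Theorem 4) | exactly $k(n-1)+1$ | $m$ unrestricted |

Theorem 1 settles the request for a unified construction in its strictest reading: one placement works for all $p$ in dimension $n+1$, but in general not in dimension $n$.

Theorem 2 is the most involved result. Its upper bound represents the alternatives essentially as permutations of a single vector. Its lower bound shows that any embedding of a suitable random profile must place many alternatives near signed permutations of a single vector. Most of our other lower bounds use Ramsey's theorem to replace norms by linear functions.

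## 2 Simultaneous Embeddings under $p$-Norms

For a nonempty set $P\subseteq[1,\infty]$, let $d_P$ refer to the $p$-norms with $p\in P$.

**Theorem 1 (Dimension for a set of exponents).** *For $n\ge2$,*
$$\max_m d_P(n,m)=\begin{cases}n+1&\text{if }\inf P=1\text{ and }\sup P=\infty,\\ n&\text{otherwise.}\end{cases}$$

### 2.1 Sufficient Dimensionality

We modify the embedding of [3, 13] by adding a coordinate that gives all alternatives the same Manhattan norm.

**Definition 2 (Balanced embedding).** Let $S=nm+1$ and $c=m+S^S$. In $\mathbb R^{n+1}$, put $\mathbf v_i=c\,\mathbf e_i$, and give alternative $a$ the coordinates $a^{(i)}=m+1-\mathrm{rk}_i\,a$ for $i\le n$ and $a^{(n+1)}=S-\sum_{i\le n}a^{(i)}$.

**Proposition 1 (Upper bounds).** *The balanced embedding serves all $p$-norms, $1\le p\le\infty$. If $\inf P>1$ or $\sup P<\infty$, then $d_P(n,m)\le n$.*

*Proof.* The coordinates of an alternative are at least $1$ and sum to $S$. For $p=\infty$, the distance from $\mathbf v_i$ to $\mathbf a$ is therefore $c-a^{(i)}$, which increases with rank. For finite $p$, we have $S\le\|\mathbf a\|_p^p\le S^p$ and
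$$\|\mathbf a-\mathbf v_i\|_p^p=(c-a^{(i)})^p-(a^{(i)})^p+\|\mathbf a\|_p^p .$$
If $a\succ_ib$, then $b^{(i)}+1\le a^{(i)}\le m$. With $u=S^{p-1}\ge1$, Bernoulli's inequality gives
$$\|\mathbf b-\mathbf v_i\|_p^p-\|\mathbf a-\mathbf v_i\|_p^p>(c-m)^{p-1}-(S^p-S)=u^S-S(u-1)\ge1 .$$

If $1<p_0\le\inf P$ with $p_0$ finite, drop the last coordinate and take $c=m+S^{p_0/(p_0-1)}$. The same difference then exceeds $(c-m)^{p-1}-S^p\ge0$ for finite $p\in P$, and the case $p=\infty$ is unchanged.

If $\sup P<\infty$, choose linearly independent $\mathbf s_1,\dots,\mathbf s_n\in\{\pm1\}^n$. Put $\mathbf v_i=-\mathbf s_i$, and define $\mathbf a$ by $\langle\mathbf s_i,\mathbf a\rangle=\varepsilon\,\mathrm{rk}_i\,a$ for all $i$. Uniformly in $p\in P$,
$$\|\mathbf a-\mathbf v_i\|_p^p=n+p\,\varepsilon\,\mathrm{rk}_i\,a+O(\varepsilon^2),$$
so a small $\varepsilon>0$ works. ∎

### 2.2 Necessary Dimensionality

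An *$L$-grid profile* has the alternatives $[L]^n$ and satisfies $z\succ_iz'$ whenever $z_i<z'_i$. A *layer* of voter $i$ consists of the alternatives with a given value of $z_i$. A product of $n$ subsets of $[L]$ of size $L'$ is an *$L'$-subgrid*, and it carries an $L'$-grid profile. We use the product Ramsey theorem [5]:

**(R)** Given $n$, $L'$, and a number of colors, every coloring of a sufficiently large grid has a monochromatic $L'$-subgrid.

**Lemma 1 (Shared functions).** *In a grid profile, let real functions $f$ and $g$ be nondecreasing along the rankings of voters $i$ and $j\ne i$, respectively. Suppose that $g-f$ or $g+f$ is constant on a subgrid $Z$ of side at least $3$. Then $f$ is constant on the union of the layers of $i$ strictly between the first and the last one meeting $Z$.*

*Proof.* Take $z,z'\in Z$ in that first and last layer. Choose them with $z_j>z_j'$ if $g-f$ is constant, and with $z_j<z_j'$ otherwise. Monotonicity of $g$ gives $f(z)\ge f(z')$. Hence $f$ is constant from $z$ to $z'$ in the ranking of $i$. ∎

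The real exponential field is o-minimal [12]. By [1, Theorem 1.1], any $N$ members of a fixed family of subsets of $\mathbb R^k$ definable in this field therefore have $O(N^k)$ nonempty Venn regions.

**Lemma 2 (Grids do not fit into hyperplanes).** *For $n\ge2$ and $p\in[1,\infty]$, there is $L\ge2$ such that no embedding of an $L$-grid profile into $\mathbb R^n$ serving the $p$-norm has all alternatives in an affine hyperplane.*

*Proof.* The sets $\{\mathbf y\in\mathbb R^{n-1}:\|U\mathbf y-\mathbf u\|_p\le\rho\}$, with parameters $U\in\mathbb R^{n\times(n-1)}$, $\mathbf u$, and $\rho$, form a definable family. It contains the traces of all balls on a parametrized hyperplane. For each voter, $L-1$ balls separate the layers. These $n(L-1)$ balls put the $L^n$ alternatives into different Venn regions, so $L^n=O(L^{n-1})$. This fails for large $L$. ∎

**Proposition 2 (The extra dimension).** *If $n\ge2$, $\inf P=1$, and $\sup P=\infty$, then a sufficiently large grid profile has no embedding into $\mathbb R^n$ serving $P$.*

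*Proof.* Suppose it has one, and take $L$ from Lemma 2 for some $p\in P$. By continuity in $p$, distances in the $1$-norm and in the $\infty$-norm are nondecreasing along each ranking.

For each alternative and voter, choose $\mathbf s_i\in\{\pm1\}^n$ and $\mathbf u_i\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ with
$$\|\mathbf z-\mathbf v_i\|_1=\langle\mathbf s_i,\mathbf z-\mathbf v_i\rangle,\qquad\|\mathbf z-\mathbf v_i\|_\infty=\langle\mathbf u_i,\mathbf z-\mathbf v_i\rangle .$$
By (R), we may restrict to a $(2L+2)$-subgrid on which these choices depend only on the voter. There, $f_i(z)=\langle\mathbf u_i,\mathbf z\rangle$ and $g_i(z)=\langle\mathbf s_i,\mathbf z\rangle$ are nondecreasing along the ranking of $i$. We show that some $f_i$ is constant on $L$ layers of $i$. These layers contain an $L$-subgrid, contradicting Lemma 2.

If $\mathbf u_i=\pm\mathbf u_j$ for some $i\ne j$, this follows from Lemma 1. Otherwise, $g_i=\sum_j\sigma_{ij}f_j$ with $\sigma_{ij}\in\{\pm1\}$. Give each voter $j$ two *slabs*, consisting of the layers $2,\dots,L+1$ and $L+2,\dots,2L+1$. Let $\delta$ be the least oscillation of any $f_j$ on a slab of $j$, attained for voter $i$. Every $f_j$ increases by at least $2\delta$ from the first layer of $j$ to the last.

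Choose $z,z'$ in the minimizing slab with $z_i<z'_i$. For each $j\ne i$, take $\{z_j,z'_j\}=\{1,2L+2\}$, ordered so that $\sigma_{ij}(f_j(z')-f_j(z))\le-2\delta$. Then
$$0\le g_i(z')-g_i(z)\le\delta-2(n-1)\delta ,$$
so $\delta=0$. ∎

*Proof of Theorem 1.* Proposition 1 gives the upper bounds. Lemma 2 excludes dimension $n-1$ for every $P$, and Proposition 2 excludes dimension $n$ in the first case. ∎

## 3 Simultaneous Embeddings under Symmetric Norms

A norm is *symmetric* if it is invariant under signed permutations of the coordinates. Serving all such norms assumes only that the dimensions are interchangeable and that the direction of a deviation is irrelevant.

**Theorem 2 (Dimension for symmetric norms).** *Let $\Lambda=n\log m/\log(n\log m)$. There are absolute constants $c,C>0$ such that, for $2\le n\le m$,*
$$c\,(\log m+\Lambda)\le d_{\rm sym}(n,m)\le C\,(n^{8/9}\log m+\Lambda).$$
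*In particular, $d_{\rm sym}=\Theta(\log m)$ for fixed $n\ge2$, and $d_{\rm sym}=\Theta(\Lambda)$ if $(\log\log m)^9\le n\le m$. For $n\ge m$, we have $m/2\le d_{\rm sym}\le m$.*

Let $T_k(\mathbf x)$ be the sum of the $k$ largest absolute values of the entries of $\mathbf x$. Each $T_k$ is a symmetric norm. Fan's dominance theorem [7] states that if $T_k(\mathbf x)\le T_k(\mathbf y)$ for all $k$, then $\|\mathbf x\|\le\|\mathbf y\|$ for every symmetric norm. Scaling $\mathbf x$ slightly gives the same implication for strict inequalities. Thus, an embedding serves all symmetric norms exactly when it serves $T_1,\dots,T_d$.

The embedding of [10] has this property. It sets $\mathbf a=2m\,\mathbf e_a$ and $\mathbf v_i=(m-\mathrm{rk}_i\,a)_{a\in A}$. The absolute entries of $\mathbf a-\mathbf v_i$ are $m+\mathrm{rk}_i\,a$ and the numbers $0,\dots,m-1$ other than $m-\mathrm{rk}_i\,a$. So every $T_k$ increases strictly with rank, and $d_{\rm sym}\le m$.

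Conversely, at most $2d$ alternatives can be ranked last under the $\infty$-norm on $\mathbb R^d$ [6, Proposition 2]. Hence
$$\min\{n,m\}/2\le d_{\rm sym}(n,m)\le m. \tag{1}$$

### 3.1 Sufficient Dimensionality

We first reduce the construction to a combinatorial problem.

**Definition 3 (Tally code).** A *tally code of width $D$* consists of a set $B_i\subseteq[D]$ for each voter and a coloring $\chi_a:[D]\to\{1,2,\dots\}$ for each alternative, such that:

1. the number of positions of each color does not depend on $a$;
2. for each voter $i$, the *tally* $\big(|B_i\cap\chi_a^{-1}(t)|\big)_{t\ge1}$ increases strictly in lexicographic order along the ranking of $i$.

Codes for disjoint groups of voters can be concatenated by using disjoint positions and colors.

**Lemma 3 (From codes to embeddings).** *A tally code of width $D$ yields an embedding into $\mathbb R^{D+n}$ serving all symmetric norms.*

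*Proof.* Let $w_t=(2D)^{-t}$. Begin in $\mathbb R^D$, with $a^{(k)}=w_{\chi_a(k)}$ and with $\mathbf v_i$ equal to $-1$ on $B_i$ and $+1$ elsewhere. A position of color $t$ contributes the absolute entry $1+w_t$ to $\mathbf a-\mathbf v_i$ if it lies in $B_i$, and $1-w_t$ otherwise.

Let $a\succ_ib$, and suppose that their tallies first differ at color $t$, by $j\ge1$. From both lists of absolute entries, delete the colors before $t$. Also delete color $t$, except for $j$ copies of $1-w_t$ for $a$ and $j$ copies of $1+w_t$ for $b$. By condition 1, the deleted multisets are equal.

In what remains, the $k$ largest entries sum to at most $k+kw_{t+1}$ for $a$. For $b$, they sum to at least $k+w_t-(k-1)w_{t+1}$, which is larger. Restoring common entries preserves weak inequalities between all these sums. Therefore $T_k(\mathbf a-\mathbf v_i)\le T_k(\mathbf b-\mathbf v_i)$ for all $k$, strictly for $k=D$.

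Now append $(\eta\,\mathrm{rk}_1a,\dots,\eta\,\mathrm{rk}_na)$ to $\mathbf a$ and $-3\mathbf e_i$ to $\mathbf v_i$, for a small $\eta>0$. The old absolute entries lie in $[\frac12,\frac32]$. So $3+\eta\,\mathrm{rk}_i\,a$ is now the largest entry, and the other new entries are the smallest. For $k\le D+1$, the new $T_k$ equals $3+\eta\,\mathrm{rk}_i\,a$ plus the old $T_{k-1}$, where $T_0=0$. For larger $k$, it equals $3$ plus the old $T_D$ plus $O(\eta nm)$. Both increase strictly with rank if $\eta$ is small. ∎

When there are many voters, they can draw their colors from a shared supply.

**Proposition 3 (Many voters).** *If $m\ge4$ and $\log^2m\le n\le m$, every profile has a tally code of width $O(n\log m/\log n)$.*

*Proof.* Let $q=\lfloor\sqrt n\rfloor$, $\ell=\lceil\log_qm\rceil$, and $\mu=\lceil6n/q\rceil\ge6\log m$. Write $\mathrm{rk}_i\,a-1$ with $\ell$ digits in base $q$, most significant first. Give each voter an independent uniform shift $s_i\in\{0,\dots,q-1\}$. For alternative $a$ at *level* $t\in[\ell]$, voter $i$ requests the *symbol* $s_i+(\text{digit }t)\in\{0,\dots,2q-1\}$.

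For a given alternative and level, a given symbol receives at least $\mu$ requests with probability at most
$$\binom n\mu q^{-\mu}\le(e/6)^\mu\le m^{-6}.$$
There are at most $2m^3$ triples of alternative, level, and symbol. Fix shifts for which this event never occurs.

Each level gets $2q\mu\le14n$ positions. Assign $n$ of them to the sets $B_1,\dots,B_n$, one to each. The colors are the pairs (level, symbol), ordered by level and then by decreasing symbol. Let $\chi_a$ give each voter's position the requested color, and fill the other positions of the level so that every color appears $\mu$ times. The lexicographic order of tallies is then that of the digit strings. The width is at most $14n\ell$. ∎

With few voters, too many requests can coincide. We then share positions instead of colors. To spread the load, we represent digits by signs that are almost unbiased. The next lemma combines the butterfly factorization of the Hadamard matrix with a splitting in the spirit of Kashin representations [11].

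**Lemma 4 (Almost unbiased representations).** *Let $h\ge2$ be a power of two and $G=h^8$. There is a matrix $W\in\{0,\pm1\}^{G\times r}$ with $r=O(G\log h)$ and the following property. For every $\mathbf x\in\{0,\dots,h-1\}^G$, some random vector $\boldsymbol\epsilon\in\{\pm1\}^r$ satisfies $W\boldsymbol\epsilon=2\mathbf x$ always and $\|\mathbb E\boldsymbol\epsilon\|_\infty\le1/h$.*

*Proof.* Write $G=2^s$, where $s$ is even, and index coordinates by $\{0,1\}^s$. Let $R_j$ apply $(\alpha,\beta)\mapsto(\alpha+\beta,\alpha-\beta)$ to each pair of coordinates differing only in bit $j$. Its inverse $R_j/2$ does not increase the $\infty$-norm. The matrices $H_0=I$ and $H_j=R_1\cdots R_j$ have entries in $\{0,\pm1\}$, and $H=H_s$ is the Walsh–Hadamard matrix.

*Step 1: Splitting.* Let $\Delta$ be diagonal with entry $(-1)^{u_1u_2+\dots+u_{s-1}u_s}$ at index $u$. The entries of $H^{-1}\Delta H$ are normalized Walsh coefficients of this function. They factor over the $s/2$ pairs of bits, and so equal $\pm2^{-s/2}=\pm h^{-4}$.

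We have $\|H^{-1}\mathbf x\|_2=\|\mathbf x\|_2/\sqrt G\le h$. Write $H^{-1}\mathbf x=\mathbf y+\mathbf b$, where $\mathbf b$ keeps the entries of absolute value greater than $1/h$. Then $\|\mathbf b\|_1\le h\|\mathbf b\|_2^2\le h^3$. With $\mathbf y'=H^{-1}\Delta H\mathbf b$, we get
$$\mathbf x=H\mathbf y+\Delta H\mathbf y',\qquad\|\mathbf y\|_\infty,\ \|\mathbf y'\|_\infty\le1/h .$$
Round each entry of $H\mathbf y$ up or down without bias, obtaining an integer vector $X$. Put $X'=\Delta(\mathbf x-X)$. Then $X'$ is an integer vector with mean $H\mathbf y'$, within $\infty$-distance $1$ of its mean, and $\mathbf x=X+\Delta X'$.

*Step 2: Expansion.* Start with $X_0=X$. For $j=1,\dots,s$, consider the pairs on which $R_j$ acts. Let $Z_j$ have a fresh uniform sign in the first coordinate of each pair on which $X_{j-1}$ has odd sum, and zeros elsewhere. Then $X_j=R_j^{-1}(X_{j-1}-Z_j)$ is integral, and
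$$X=\sum_{j=1}^sH_{j-1}Z_j+HX_s,\qquad X_s=H^{-1}X-\sum_{j=1}^sR_s^{-1}\cdots R_j^{-1}Z_j .$$
Consequently, $\mathbb EZ_j=0$, $\mathbb EX_s=\mathbf y$, and $\|X_s\|_\infty\le s+2$.

Write each entry of $2Z_j$ as a sum of two signs, and each entry of $2X_s$ as a sum of $2s+4$ signs, in uniformly random order. Each of these signs has mean at most $1/h$ in absolute value. They represent $2X$ through the matrix $W_0$ formed from two copies of each of $H_0,\dots,H_{s-1}$ and $2s+4$ copies of $H$. Treat $X'$ in the same way, and take $W=[\,W_0\ \ \Delta W_0\,]$. ∎

**Proposition 4 (Few voters).** *Let $h$ be a power of two with $2\le h\le\max\{2,\frac12\log\log m\}$. Every profile with $h^9$ voters has a tally code of width $O(h^8\log m)$.*

*Proof.* Take $G$, $r$, and $W$ from Lemma 4, and index the voters by $(g,i)\in[G]\times[h]$. Put
$$\ell=\lceil\log_hm\rceil,\qquad\mu=\lceil15\ell2^{-h}\rceil+h+\lceil\log r\rceil .$$
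Create $\mu$ positions of each *type* $(k,\sigma)\in[r]\times\{\pm1\}^h$. Such a position belongs to $B_{(g,i)}$ exactly when $W_{gk}\sigma_i=1$.

Fix an alternative $a$. For $t\in[\ell]$ and $i\in[h]$, let $x^{t,i}_g$ be the $t$-th base-$h$ digit of $\mathrm{rk}_{(g,i)}a-1$, most significant first. Independently for each $(t,i)$, draw $\boldsymbol\epsilon^{t,i}$ from Lemma 4 for $\mathbf x^{t,i}$. For each $k\in[r]$, color $t$ requests one position of type $\big(k,(\epsilon_k^{t,i})_{i\in[h]}\big)$.

Different colors request a given type independently, each with probability at most $2^{-h}(1+1/h)^h\le e2^{-h}$. The type therefore receives at least $\mu$ requests with probability at most $(e^2\ell2^{-h}/\mu)^\mu\le2^{-\mu}$. As $r2^h2^{-\mu}<1$, some outcome allows all requests to be granted on distinct positions. Fix one, and give the unused positions color $\ell+1$.

Every color $t\le\ell$ appears $r$ times, whatever $a$ is. If row $g$ of $W$ has $\rho_g$ nonzero entries, the number of positions of color $t$ in $B_{(g,i)}$ is
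$$\tfrac12\big(\rho_g+(W\boldsymbol\epsilon^{t,i})_g\big)=\tfrac12\rho_g+x^{t,i}_g .$$
So the tallies increase lexicographically with rank. The width is $r2^h\mu=O\big(h^8(\log m+h2^h\log h)\big)$, and $h2^h\log h\le4^h=O(\log m)$. ∎

### 3.2 Necessary Dimensionality

Let $F=T_1+\dots+T_d$. This is a symmetric norm with $F\le d^2\|\cdot\|_\infty$. Suppose that $T_k(\mathbf x)\le T_k(\mathbf y)$ for all $k$. Each difference $T_k(\mathbf y)-T_k(\mathbf x)$ then lies in $[0,F(\mathbf y)-F(\mathbf x)]$. Since the $k$-th largest absolute entry is $T_k-T_{k-1}$, some signed permutation $g$ satisfies
$$\|\mathbf y-g\mathbf x\|_\infty\le F(\mathbf y)-F(\mathbf x). \tag{2}$$

**Definition 4 (Scattered profile).** A profile is *$L$-scattered* if each ranking is partitioned into consecutive *blocks* of $L\ge2$ alternatives, with the following property. Any two alternatives in one block of one voter have at least $2L^2$ full blocks between them in the ranking of every other voter.

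Label a block of voter $i$ by $[L]$. We call it *$d$-special* if there are vectors $\mathbf w,\mathbf u_j\in\mathbb R^d$ and signed permutations $g_1,\dots,g_L$ such that every voter $j\ne i$ ranks its members $x$ by strictly increasing $F(g_x\mathbf w-\mathbf u_j)$.

**Lemma 5 (A block lies near an orbit).** *Suppose that an $L$-scattered profile with $n\ge2$ voters has an embedding into $\mathbb R^d$ serving all symmetric norms, where $d\le L$. Then some block is $d$-special, and $L-1\le d\,9^d$.*

*Proof.* Let $\delta>0$ be the least oscillation of $F(\cdot-\mathbf v_i)$ on a block of $i$, over all voters and blocks. Take a minimizing voter $i$ and block $\{a_1,\dots,a_L\}$. Translate so that $\mathbf v_i=0$, and let $\mathbf w$ be the position of this voter's favorite in the block. By (2), there are signed permutations with $\|\mathbf a_x-g_x\mathbf w\|_\infty\le\delta$ for all $x$.

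If $j\ne i$ and $a_x\succ_ja_y$, the blocks between these alternatives force
$$F(\mathbf a_y-\mathbf v_j)-F(\mathbf a_x-\mathbf v_j)>2L^2\delta\ge2d^2\delta. \tag{3}$$
Replacing each $\mathbf a_x$ by $g_x\mathbf w$ changes each value of $F$ by at most $d^2\delta$. So the block is $d$-special.

Now fix $j\ne i$ and traverse the block in the order $\succ_j$. Every $T_k(\cdot-\mathbf v_j)$ increases. By (3), at each of the $L-1$ steps one of them jumps by more than $2d\delta$. However, $T_k(\mathbf a_x-\mathbf v_j)$ is within $d\delta$ of $T_k(g_x\mathbf w-\mathbf v_j)$, which belongs to
$$\big\{\langle\mathbf s,\mathbf w\rangle+\langle\mathbf s',\mathbf v_j\rangle:\ \mathbf s,\mathbf s'\in\{0,\pm1\}^d\big\}.$$
This set has at most $9^d$ elements, so each $T_k$ makes at most $9^d$ such jumps. ∎

**Proposition 5 (Hard profiles).** *Let $L\ge100$ and $2\le n\le L$. There is an $L$-scattered profile with $n$ voters and $L^8$ alternatives. If $d\le L/100$ and $d\log(2d)\le(n\log L)/100$, it can be chosen without $d$-special blocks.*

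*Proof.* Let $M=L^7$ and $A=[L]\times\mathbb Z_M$. Choose independent uniform $\theta_i(x)\in\mathbb Z_M$ for $i\in[n]$ and $x\in[L]$. Voter $i$ ranks $(x,y)$ by increasing
$$\beta_i(x,y)=(y+\theta_i(x))\bmod M\in\{0,\dots,M-1\},$$
with ties broken arbitrarily. The level sets of $\beta_i$ are the blocks, labeled by $x$.

On the block $\beta_i=b$, we have $\beta_j\equiv b+\theta_j(x)-\theta_i(x)$. These values are independent and uniform over $j\ne i$ and $x$, and their differences modulo $M$ do not depend on $b$. Thus, the profile fails to be scattered with probability at most
$$n(n-1)\tbinom L2\,(4L^2+1)/M\le5/(2L)<1/2 .$$

Next, we count the tuples of $n-1$ rankings that make a block special. There are at most $(2d)^{dL}$ choices of $g_1,\dots,g_L$. For a fixed choice, $\mathbf w$ and the $\mathbf u_j$ range over $\mathbb R^{nd}$, where $N$ linear forms have at most $(2N+1)^{nd}$ sign patterns in $\{-,0,+\}^N$.

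For each vector $g_x\mathbf w-\mathbf u_j$, consider its entries and their pairwise sums and differences. These are at most $nLd^2\le L^4$ forms in total. Once their signs are fixed, every $F(g_x\mathbf w-\mathbf u_j)$ is a fixed linear form, and the signs of at most $L^3$ further forms determine the rankings. The number of special tuples is therefore at most
$$(2d)^{dL}\big((2L^4+1)(2L^3+1)\big)^{nd}\le(2d)^{dL}L^{8nd}\le L^{0.09nL}.$$

Consider a fixed block of $i$, and condition on each $\beta_j$ with $j\neq i$ being injective on it, as holds in a scattered profile. The induced tuple of rankings is then uniform among $(L!)^{n-1}\ge L^{nL/4}$ possibilities. There are $nM\le L^8$ blocks. So the probability that the profile is scattered and has a special block is at most $L^{8-0.16nL}<1/2$. ∎

*Proof of Theorem 2.* By (1), we may assume that $m$ is large and $2\le n\le m$. Then $n=O(\Lambda)$, so the $n$ extra coordinates in Lemma 3 are harmless.

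*Upper bound.* If $n\ge\log^2m$, Proposition 3 gives width $O(\Lambda)$. Otherwise, $\log(n\log m)\le3\log\log m$. Let $h$ be the largest power of two not exceeding $\max\{2,\min\{n^{1/9},\frac12\log\log m\}\}$. Split the voters into $O(n/h^9)$ groups of size $h^9$, adding dummy voters if necessary. Concatenating the codes from Proposition 4 gives width $O(n\log m/h)=O(n^{8/9}\log m+\Lambda)$.

*Lower bound.* Let $L=\lfloor m^{1/8}\rfloor\ge100$ and $d=d_{\rm sym}(n,m)$. Applying Lemma 5 to a scattered profile with two voters gives $d>L$ or $L-1\le d\,9^d$. In both cases, $d=\Omega(\log m)$.

If $n>\sqrt L$, then $\Lambda=O(n)$, and (1) gives $d=\Omega(\Lambda)$. If $n\le\sqrt L$, Lemma 5 and Proposition 5 imply that
$$d>L/100\qquad\text{or}\qquad d\log(2d)>(n\log L)/100 .$$
The first inequality gives $d=\Omega(n\log m)$, and the second gives $d=\Omega(\Lambda)$.

Finally, $n\ge(\log\log m)^9$ implies $\log(n\log m)=O(n^{1/9})$, and hence $n^{8/9}\log m=O(\Lambda)$. ∎

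## 4 Simultaneous Embeddings under Weighted $p$-Norms

We now drop the assumption that all dimensions matter equally. Fix $1\le p<\infty$, and let $d_{\rm wt}$ refer to the norms $(\sum_kw_k|x_k|^p)^{1/p}$ with arbitrary positive weights.

**Theorem 3 (Dimension for unknown weights).** *We have $d_{\rm wt}(n,m)\le\min\{n(m-1),\,2^{m-1}-1\}$. Moreover, $d_{\rm wt}=\Theta(nm)$ for $2\le n\le m$, and $d_{\rm wt}=2^{m-1}-1$ for $n\ge m!$.*

Letting one weight dominate shows that an embedding serves this family exactly when
$$a\succ_ib\ \Longrightarrow\ |a^{(k)}-v_i^{(k)}|\le|b^{(k)}-v_i^{(k)}|\ \text{ for all }k,\text{ strictly for some }k. \tag{4}$$
The lower bound rests on the fact that two voters can already make every coordinate coarse.

**Lemma 6 (Coarse coordinates).** *For sufficiently large $M$, in any embedding of a two-voter $M$-grid profile satisfying (4), each coordinate takes at most $24$ values on the alternatives.*

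*Proof.* Let $f$ and $g$ be the distances to the two voters in the given coordinate. Color each alternative by the side of each voter on which it lies. On each color class, $g-f$ or $g+f$ is constant. By (R) and Lemma 1, $f$ is constant on some layer $x_0$ of voter 1.

On that layer, the coordinate takes at most two values, and so does the nondecreasing function $y\mapsto g(x_0,y)$. Hence $g(x_0,y-1)=g(x_0,y+1)$ for all but at most two $y$ with $1<y<M$. For each such $y$, monotonicity forces $g$ to take this common value on the entire layer $y$ of voter 2.

Outside four layers of voter 2, the function $g$ thus takes at most two values, and the coordinate takes at most four. The same holds outside four layers of voter 1. At most $16$ alternatives remain. ∎

*Proof of Theorem 3.* A *top set* is a nonempty proper initial segment of a ranking. Use one coordinate for each unordered partition $\{S,A\setminus S\}$ in which a part is some voter's top set. In this coordinate, put $S$ at $1$ and its complement at $-1$. Put a voter at $1$ if $S$ is one of their top sets, at $-1$ if $A\setminus S$ is, and at $0$ otherwise. This satisfies (4) and proves the upper bound.

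For the lower bounds, apply (4) to the last member of a top set and its successor. It follows that each top set consists of the alternatives lying in some interval of some coordinate.

Suppose that all rankings occur. Then no coordinate takes three values on the alternatives, since some voter ranks the middle alternative last, violating (4). Each coordinate therefore accounts for at most one of the $2^{m-1}-1$ partitions.

Now let $2\le n\le m$, where we may assume that $m$ is large, and set $M=\lfloor\sqrt m\rfloor$. Start with a two-voter $M$-grid profile. Add voters until $n'=\min\{n-1,M^2\}$ distinct cyclic shifts of the first ranking are present. These shifts have $n'(M^2-1)=\Omega(nm)$ distinct top sets. By Lemma 6, each coordinate accounts for at most $\binom{25}2$ of them. ∎

The restriction $p<\infty$ is essential. Under all weighted $\infty$-norms, (4) still holds, and equality in a coordinate is possible only if both distances vanish. If two voters differ in some coordinate, equality there is impossible for every voter, so this coordinate alone represents the profile. If no two voters differ, the profile is unanimous. Thus, an embedding serving *all* norms exists exactly for the profiles that embed into a line.

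## 5 Simultaneous Embeddings under Finitely Many Arbitrary Norms

Zeitlin and Coupette [13, Theorem 2] treat two voters under one arbitrary norm on the plane. We extend this to any number of voters and norms.

**Theorem 4 (Dimension for $k$ arbitrary norms).** *Let $k\ge1$ and $n\ge2$. If $d\ge k(n-1)+1$, then for any $k$ norms on $\mathbb R^d$, every profile with $n$ voters has an embedding serving all of them. If $1\le d\le k(n-1)$, this fails for some $k$ polyhedral norms and some profile.*

The case $k=1$ gives, for strict rankings, the part $d\ge n$ of Conjecture 1 in [13]. A similar dimension count appears in Fang and Liu's work on simultaneous orthogonality [8, Lemma 2.1].

*Proof.* *Sufficiency.* Denote the norms by $N_1,\dots,N_k$, and let $E_1=\mathbb R^d$. Suppose that we have a subspace $E_i$ of dimension at least $d-k(i-1)\ge1$. Norms are differentiable almost everywhere, so we can choose $\mathbf u_i\in E_i\setminus\{0\}$ at which all restrictions $N_l|_{E_i}$ are differentiable. By homogeneity, their derivatives satisfy $\phi_{il}(\mathbf u_i)=N_l(\mathbf u_i)$. Put $E_{i+1}=\bigcap_l\ker\phi_{il}\subseteq E_i$, and continue until $\mathbf u_n$ is chosen.

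Choose $t_1,\dots,t_n>0$ successively so that $t_iN_l(\mathbf u_i)>2m\sum_{j<i}t_jN_l(\mathbf u_j)$ for all $i$ and $l$. Set
$$\mathbf v_i=-\mathbf u_i,\qquad\mathbf a=\varepsilon\sum_{j=1}^nt_j(\mathrm{rk}_j\,a)\,\mathbf u_j .$$
In $N_l(\mathbf a-\mathbf v_i)$, bound the contribution of the terms with $j<i$ by the triangle inequality. The remaining terms lie in $E_i$, and those with $j>i$ lie in $\ker\phi_{il}$. For $a\succ_ib$, differentiation therefore gives
$$N_l(\mathbf b-\mathbf v_i)-N_l(\mathbf a-\mathbf v_i)\ge\varepsilon\Big(t_iN_l(\mathbf u_i)-2m\sum_{j<i}t_jN_l(\mathbf u_j)\Big)-o(\varepsilon).$$
This is positive for small $\varepsilon>0$.

*Necessity.* Take a list of $kd$ linear functionals on $\mathbb R^d$, any $d$ of which are independent. Divide it into $k$ groups of size $d$, and let $N_l$ be the maximum absolute value over group $l$.

Suppose that a large grid profile has an embedding serving these norms. By (R), there is a $K$-subgrid, for any prescribed $K\ge3$, on which $N_l(\mathbf z-\mathbf v_i)=\phi_{il}(\mathbf z-\mathbf v_i)$. Here $\phi_{il}$ is a fixed member of group $l$, up to sign. Restrict to this subgrid. Each $\phi_{il}$ increases strictly along the ranking of $i$, so by Lemma 1, no two voters use the same member. Any $n-1$ voters thus use $k(n-1)\ge d$ distinct members, which span the dual space.

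Let $f_i=\sum_l\phi_{il}$. On a difference of two alternatives, all summands of $f_i$ have the same sign, so each is bounded in absolute value by $|f_i|$. Consequently, there is a constant $C$, depending only on the list and on $n$, with
$$|f_i(\mathbf b-\mathbf a)|\le C\max_{j\ne i}|f_j(\mathbf b-\mathbf a)|\qquad\text{for all }i,a,b .$$
Let $\delta_j>0$ be the least oscillation of $f_j$ on a layer of $j$, and choose $i$ with $\delta_i$ largest. Take $a$ and $b$ in the first and last layer of $i$, and both in a minimizing layer of each $j\ne i$. Then
$$(K-2)\delta_i\le f_i(\mathbf b-\mathbf a)\le C\delta_i ,$$
which is impossible for $K>C+2$. ∎

## 6 Discussion and Conclusion

**Theoretical Results and Implications.** The cost of not knowing the norm depends sharply on what is unknown. For two voters and many alternatives, a known norm requires at most two dimensions, and an unknown exponent requires three. An unknown symmetric norm requires $\Theta(\log m)$ dimensions, and unknown weights require $\Theta(m)$. In particular, checking a spatial representation under every $p$-norm demands far less than validity under all symmetric norms.

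**Limitations and Future Work.** Our bounds concern worst-case profiles with strict, complete rankings. We have not optimized the numerical precision that the embeddings require, nor the number of alternatives in the Ramsey arguments. We also leave open whether the bound $m$ in (1) can be lowered to $m-1$.

Theorem 2 does not determine the order of growth when $n$ tends to infinity but is much smaller than $(\log\log m)^9$. There, our bounds can differ by a factor of up to $O(\log\log m)$. Proposition 4 shows that the dimension per voter can be far below $\log m$, which suggests the following question.

**Question 1 (Few voters under symmetric norms).** How does $\limsup_{m\to\infty}d_{\rm sym}(n,m)/\log m$ grow with $n$? By Theorem 2, it lies between a positive constant and $O(n^{8/9})$.
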